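# Optimal Nonparametric Pricing of Basket Options with No-arbitrage Constraints across Maturities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the prices of basket calls on $d$ assets, as a function of weights, strike and maturity, from $n$ noisy quotes. The only assumption on this surface is that it is generated by a nonnegative martingale with known spot. For a bounded, compactly supported design density and errors with four moments, least squares under this constraint has $L^2$-risk $O(n^{-(d+3)/(4d+10)})$. This is faster than $n^{-1/4}$ for every fixed $d$. For Gaussian errors and a nondegenerate design the rate is minimax optimal. In that setting the minimax rate is polynomially slower if the martingale condition is required only of $k<d$ portfolios at a time, where $k=1$ gives the usual calendar spread inequalities. For bounded, compactly supported state price densities it is then $n^{-(d+3)/(5d+10-k)}$ up to logarithms. We also give a finite sample bound for the fitted prices under arbitrary fixed designs.

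Keywords: Basket options, constrained nonparametric estimation, convex order, curse of dimensionality, minimax rate

## 1 Introduction

Following Breeden and Litzenberger (1978), option quotes can be read as observations of integrals against a state price distribution. For $d$ assets with discounted prices $X_T$, the call with weights $w$, discounted strike $K$ and maturity $T$ costs

$$C(w,K,T)=\mathbb E(w\cdot X_T-K)_+=\int (w\cdot x-K)_+\,\mu_T(dx). \tag{1}$$

Here $X$ is a martingale and $\mu_T$ is the law of $X_T$. The density of $\mu_T$, if there is one, is the state price density (SPD). Nonparametric methods estimate $C$ from noisy quotes without committing to a model for $X$.

Aït-Sahalia and Lo (1998) use a multivariate kernel estimator, whose need for data grows quickly with the number of regressors. Aït-Sahalia and Duarte (2003), Yatchew and Härdle (2006) and Birke and Pilz (2007) fix one asset and one maturity, and impose monotonicity and convexity in the strike. Birke and Pilz point out that this reduction gives separate slices instead of a surface. They also prove that, for a smooth and strictly convex price function, their constrained estimator has the same limit distribution as the unconstrained one. For one asset and several maturities, Fengler and Hin (2015) prove consistency of a constrained spline estimator, and Buehler et al. (2026) construct smooth arbitrage-free surfaces. These works leave open how much statistical information absence of arbitrage carries by itself, and whether it can overcome the curse of dimensionality that motivated the reduction to slices.

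More is known for several assets and a single maturity. In that case (1) is a mixture of ReLU ridge functions, closely related to the zonoids studied by Bourgain, Lindenstrauss and Milman (1989) and Matoušek (1996). Siegel and Xu (2024) show that such mixtures have metric entropy of order $\delta^{-2d/(d+3)}$, and Parhi and Nowak (2023) obtain the corresponding regression rate $n^{-(d+3)/(4d+6)}$ up to logarithms. Lim and Zhang (2026) identify the $L^2$-distance of basket prices with a Sobolev norm of order $-(d+3)/2$ and derive minimax rates for the SPD at one maturity. Across maturities there is an additional difficulty. A martingale exists exactly when the $\mu_T$ increase in convex order (Strassen, 1965), and for $d\ge2$ this does not follow from the calendar spread inequalities of all baskets (see Pinelis, 2025, and Guéant, 2026). We know of no earlier result on the statistical effect of this difference.

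In this paper we determine the optimal rate for the whole surface. The estimator is least squares over all nonnegative martingales with the given spot. It needs no bandwidth, and we assume neither a density nor a bound on the support or on higher moments of $X$. For a bounded, compactly supported design density and errors with four moments, its risk is $O(n^{-(d+3)/(4d+10)})$ (Theorem 3.1). For Gaussian errors and a nondegenerate design, no estimator has a better rate (Theorem 3.2). Under the same conditions this rate cannot be attained uniformly over the surfaces that are only consistent with a martingale for $d-1$ portfolios at a time. Theorem 3.3 gives the exact exponent for each number $k<d$ of portfolios when the SPDs are bounded and compactly supported.

Section 2 describes the model and the constraints. Section 3 defines the estimator and states the asymptotic results. Section 4 gives a finite sample bound with explicit dependence on the dimension, which under a variance bound also covers Asian and best-of options. Section 5 concludes, and the appendix contains the proofs.

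## 2 Preliminaries: Regression model and no-arbitrage conditions

### 2.1 The regression model

Maturities range over a compact interval of positive dates, which we relabel as $[0,1]$. Weights may have either sign and are normalized by $w_1+\dots+w_d=1$. We observe independent pairs $(Z_i,Y_i)$, $1\le i\le n$, from the model

$$Y=C(Z)+\sigma(Z)\varepsilon,\qquad Z=(w,K,T). \tag{2}$$

The law of $Z$ is denoted by $Q$ and the norm of $L^2(Q)$ by $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms. The basic assumption is the following.

**(A)** The vector $(w_1,\dots,w_{d-1},K,T)$ has a bounded density, and $|w_1|,\dots,|w_d|,|K|\le R$. The function $\sigma$ is bounded. The error $\varepsilon$ is independent of $Z$ and has mean zero, variance one and a finite fourth moment.

Long-only designs and narrow strike ranges are allowed. For the minimax statements we add a nondegeneracy condition, which requires that some quoted options can end both in and out of the money.

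**(B)** The function $\sigma$ is a positive constant and $\varepsilon$ is standard normal. The design density is bounded away from zero near a point $(w^\circ,K^\circ,T^\circ)$ with $0<T^\circ<1$ and $K^\circ=w^\circ\cdot x^\circ$ for some $x^\circ\in(0,\infty)^d$.

### 2.2 Convex order as no-arbitrage constraint

Fix the spot $s\in(0,\infty)^d$. A *model* is a weakly right-continuous family $(\mu_T)_{0\le T\le1}$ of probability measures on $[0,\infty)^d$, all with mean $s$. For $1\le k\le d$ consider the condition

$$T\mapsto\int\varphi(Ax)\,\mu_T(dx)\ \text{ is nondecreasing for all }A\in\mathbb R^{k\times d}\text{ and all convex Lipschitz }\varphi:\mathbb R^k\to\mathbb R. \tag{3}$$

Let $\mathcal C_k$ be the set of surfaces (1) of the models satisfying (3). Then $\mathcal C_1\supset\dots\supset\mathcal C_d$.

By the theorem of Strassen (1965), condition (3) says that for any $k$ portfolios and finitely many maturities there is a $k$-dimensional martingale with the prescribed laws. Thus $\mathcal C_d$ is the class of arbitrage-free surfaces. The class $\mathcal C_1$ consists of the surfaces whose slices come from state price distributions and which satisfy

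$$C(w,K,T)\le C(w,K,T')\qquad (w\in\mathbb R^d,\ K\in\mathbb R,\ T\le T').$$

These are the direct analogues of the constraints used for one asset. Finally, $\mathcal C_k^M$ denotes the subclass of $\mathcal C_k$ in which every $\mu_T$ has a density bounded by $M$ and supported in $[0,M]^d$.

Right continuity makes these classes pointwise separable, and we do not comment further on measurability.

## 3 Constrained Estimation of Price Surfaces

### 3.1 Least squares and change of numeraire

Let $\hat C$ be any estimator with values in $\mathcal C_d$ such that

$$\sum_{i=1}^n(Y_i-\hat C(Z_i))^2\le\inf_{C'\in\mathcal C_d}\sum_{i=1}^n(Y_i-C'(Z_i))^2+1. \tag{4}$$

The tolerance is included because the infimum need not be attained.

Tail assumptions are avoided by the classical change of numeraire (Geman, El Karoui and Rochet, 1995). Put $N(x)=1+x_1+\dots+x_d$. The map $x\mapsto x/N(x)$ sends $[0,\infty)^d$ into the simplex $\mathcal S=\{y\ge0:\sum_r y_r\le1\}$. Let $\nu_T$ be the image of $N(x)\mu_T(dx)/N(s)$ under this map. For $y\in\mathbb R^d$ write

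$$y_0=1-\sum_{r=1}^dy_r,\qquad \ell(y)=w\cdot y-Ky_0,\qquad \ell_+=\max(\ell,0).$$

**Lemma 3.1** *If (3) holds with $k=d$, the $\nu_T$ are probability measures on $\mathcal S$ with mean $s/N(s)$. The function $T\mapsto\int\varphi\,d\nu_T$ is nondecreasing for every convex $\varphi:\mathbb R^d\to\mathbb R$, and*

$$C(w,K,T)=N(s)\int\ell_+\,d\nu_T. \tag{5}$$

**Remark 3.1** Problem (4) reduces to a finite quadratic program. At the quoted maturities the $\nu_T$ are the marginals of a martingale in $\mathcal S$. Contract it towards its mean by the factor $1-\eta$. Then round its first value and its increments randomly and without bias to a grid of mesh $\eta/(cn)$, with $c=c(d,s)$ large. This gives a martingale on interior grid points of $\mathcal S$ and changes prices by $O(\eta)$. The inverse change of numeraire turns every such martingale into an arbitrage-free model. If $\eta^{-1}$ is a large multiple of $\sum_i(1+|Y_i|)$, it therefore suffices to minimize over the joint probabilities of consecutive grid values, subject to linear constraints. The size of this program is polynomial in $\eta^{-1}$ for fixed $d$, but exponential in $d$.

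### 3.2 Asymptotic behavior

Put

$$\rho_k=\frac{d+3}{5d+10-k},\qquad\text{so that}\qquad\rho_d=\frac{d+3}{4d+10}>\frac14 .$$

**Theorem 3.1** *Under (A), for all $n\ge1$,*

$$\sup_{C\in\mathcal C_d}\mathbb E\|\hat C-C\|\le c\,n^{-\rho_d}.$$

*The constant depends only on $d$, $s$, $R$, $\mathbb E\varepsilon^4$ and the bounds on $\sigma$ and the design density.*

For comparison, the optimal rate for twice differentiable functions of $d+1$ regressors is $n^{-2/(d+5)}$ (Stone, 1982). Theorem 3.1 gives a faster rate as soon as $d\ge3$, although members of $\mathcal C_d$ may have kinks in $(w,K)$ and jumps in $T$.

For a class $\mathcal G$ let $\mathcal R_n(\mathcal G)=\inf_{\tilde C}\sup_{C\in\mathcal G}\mathbb E\|\tilde C-C\|$, where the infimum runs over all estimators.

**Theorem 3.2** *Under (A) and (B) there are $M_0$ and $c>0$ such that, for $M\ge M_0$ and all large $n$,*

$$\mathcal R_n(\mathcal C_d)\ge\mathcal R_n(\mathcal C_d^M)\ge c^{-1}n^{-\rho_d}.$$

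Hence constrained least squares is minimax optimal up to a constant factor. The next result shows that every level of (3) improves the exponent.

**Theorem 3.3** *Assume (A) and (B), and let $1\le k<d$ and $M\ge M_0$. There is $c>0$ such that for all large $n$*

$$c^{-1}\big(n\sqrt{\log n}\big)^{-\rho_k}\le\mathcal R_n(\mathcal C_k^M)\le c\,(n/\log n)^{-\rho_k}.$$

*In particular, $\mathcal R_n(\mathcal C_k)/\mathcal R_n(\mathcal C_d)$ grows at least like a positive power of $n$.*

The two extreme exponents compare as follows.

| $d$ | 1 | 2 | 3 | 10 | $\to\infty$ |
|---|---|---|---|---|---|
| calendar spreads, $\rho_1$ | 2/7 | 5/19 | 1/4 | 13/59 | 1/5 |
| martingale, $\rho_d$ | 2/7 | 5/18 | 3/11 | 13/50 | 1/4 |

**Remark 3.2** The exponent $\rho_d$ has a simple heuristic reading. At spatial resolution $h$ a law is described by $h^{-d}$ local masses. For a martingale, the total variations in time of all these masses add up to $O(h^{-2})$. This leaves $h^{-d-2}$ effective parameters, and generic perturbations of them move prices by $h^{(d+3)/2}$. Balancing $h^{d+3}$ against $h^{-d-2}/n$ gives $\rho_d$. If only $k$-dimensional projections are constrained, perturbations cancel along the other $d-k$ directions, and the masses can oscillate $h^{-(d-k)/2}$ times faster.

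## 4 Finite Sample Behavior

Theorem 3.1 does not control how its constant depends on $d$. We now give a bound with a slightly weaker exponent and explicit constants. It holds for every fixed design.

Let $\mathcal M$ be any set of laws of $\mathbb R^d$-valued martingales $X_0,\dots,X_m$ with $X_0=s$ and $\mathbb E|X_m-s|^2\le V^2$. Suppose that contract $i$ pays

$$H_i(X)=\varphi_i\Big(\sum_{t=1}^mA_{it}X_t\Big), \tag{6}$$

where $A_{it}\in\mathbb R^{k_i\times d}$ and $\varphi_i:\mathbb R^{k_i}\to\mathbb R$ is 1-Lipschitz. This includes basket, Asian, forward-start and best-of options. With $|\cdot|_F$ the Frobenius norm, put $a_i=\sum_t|A_{it}|_F$ and $a^2=n^{-1}\sum_ia_i^2$.

We observe $Y_i=C_i+\xi_i$, where $C_i=\mathbb EH_i(X)$ for a law in $\mathcal M$. The errors $\xi_i$ are independent and centered, with variances at most $\sigma^2$. Let $(\hat C_i)$ be the prices under a law in $\mathcal M$ whose residual sum of squares is within 1 of the infimum over $\mathcal M$.

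**Theorem 4.1** *In this setting, for all $n$, $m$ and $d$,*

$$\mathbb E\,\frac1n\sum_{i=1}^n(\hat C_i-C_i)^2\le\frac{6\,\sigma Va\,(1+\log_2m)}{\sqrt n}+\frac1n . \tag{7}$$

For example, let each asset have variance at most one, and let the contracts be European or Asian calls on baskets with $|w_r|\le b/d$. Then $Va\le b$, and (7) does not depend on the number of assets. For European basket calls the variance bound can be dropped, at the cost of a factor $N(s)$. This factor equals $d+1$ for unit spots.

**Corollary 4.1** *Let $Z_1,\dots,Z_n$ be fixed, $C\in\mathcal C_d$ and $Y_i=C(Z_i)+\xi_i$, with errors as in Theorem 4.1. Then the estimator (4) satisfies*

$$\mathbb E\,\frac1n\sum_{i=1}^n(\hat C-C)^2(Z_i)\le\frac{6\,\sigma N(s)(1+\log_2n)}{\sqrt n}\Big(\frac1n\sum_{i=1}^n(|w_i|^2+K_i^2)\Big)^{1/2}+\frac1n,$$

*where $w_i$ and $K_i$ are the weight vector and strike of the $i$-th quote.*

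**Remark 4.1** The power of $n$ in (7) cannot be improved uniformly in $d$. Take $m=V=\sigma=1$, Gaussian errors and $n=d^2$. Let $X_1=s\pm\theta$ with equal probabilities, where $\theta\in[0,d^{-1/2}]^d$, and quote each single-asset at-the-money call $d$ times. The prices are $\theta_r/2$. A two-point bound in each coordinate shows that the minimax mean squared error is at least of order $1/d=n^{-1/2}$.

## 5 Conclusion

Under the design and error assumptions of section 2, absence of arbitrage alone allows the basket price surface to be estimated at a rate faster than $n^{-1/4}$ for every fixed number of assets. Least squares attains the optimal rate without a smoothing parameter. For several assets, the martingale constraint gives a polynomially smaller minimax risk than any of its lower-dimensional versions.

The losses considered here weight prices by the design, so the results do not concern extrapolation or recovery of the SPD. Theorem 3.3 compares classes of surfaces and does not describe a particular estimator at a fixed surface. We have not determined whether its upper bound extends from $\mathcal C_k^M$ to $\mathcal C_k$.

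## Appendix: Proofs

The letter $c$ denotes positive constants that may change from line to line. They depend only on the quantities fixed in the respective theorem. Dyadic intervals have the form $[i2^{-l},(i+1)2^{-l})\subset[0,1)$, and $[T]_l=2^{-l}\lfloor2^lT\rfloor$. We use the symmetrization and contraction inequalities for Rademacher sums (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorems 4.4 and 4.12). We also use that a Rademacher average is at most $\sqrt{\pi/2}$ times the corresponding Gaussian average.

**Proof of Lemma 3.1.** The mass and mean of $\nu_T$ follow from $\int x\,d\mu_T=s$, and (5) follows from $w\cdot x-K=N(x)\ell(x/N(x))$. If $\varphi$ is a maximum of finitely many affine functions, then so is $N(x)\varphi(x/N(x))$ on $[0,\infty)^d$. Hence $\int\varphi\,d\nu_T$ is nondecreasing by (3). Every convex function on $\mathbb R^d$ is a uniform limit on $\mathcal S$ of such maxima. $\square$

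**Preparations for Theorem 3.1.** Fix $C\in\mathcal C_d$ and put

$$\mathcal F=\{C'-C:C'\in\mathcal C_d\},\qquad\alpha=\frac1{d+3},\qquad\gamma=\frac{d+2}{2d+5}\in\Big[\frac37,\frac12\Big).$$

By (5), $\mathcal F$ is uniformly bounded on the support of $Q$.

*Expansion of the payoff.* Siegel and Xu (2024) expand a ridge function over scales of its parameter. We do the same with smooth splines, so that convex order controls the coefficients. The centered cubic B-spline $B$ is nonnegative, twice continuously differentiable and supported on $[-2,2]$. It satisfies $\sum_iB(t-i)=1$, $\sum_i iB(t-i)=t$ and

$$8B(t)=B(2t+2)+4B(2t+1)+6B(2t)+4B(2t-1)+B(2t-2).$$

For $j\ge0$ and $v\in2^{-j}\mathbb Z^d$ let $B_{jv}(y)=\prod_{r=1}^dB(2^j(y_r-v_r))$. Let $V_j$ be the set of those $v$ for which $B_{jv}$ does not vanish identically on $\mathcal S$. Then $\#V_j\le c2^{jd}$.

Put $S_j=\sum_v\ell_+(v)B_{jv}$. The refinement equation gives $S_{j-1}=\sum_v\big(\sum_uq_{uv}\ell_+(u)\big)B_{jv}$. For fixed $v$, the $q_{uv}$ form a probability distribution on $2^{1-j}\mathbb Z^d$ with mean $v$, supported on $|u-v|_\infty\le2^{1-j}$. Indeed, in each coordinate the weights are $(1,6,1)/8$ or $(1,1)/2$. Hence on $\mathcal S$

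$$S_J=\sum_{j=0}^J\sum_{v\in V_j}D_{jv}B_{jv},\qquad D_{0v}=\ell_+(v),\quad D_{jv}=\ell_+(v)-\sum_uq_{uv}\ell_+(u)\quad(j\ge1). \tag{8}$$

The $D_{jv}$ are functions of $(w,K)$. Put $e_{0v}=1$ and $e_{jv}=1\{|\ell(v)|\le8dR2^{-j}\}$ for $j\ge1$. The function $\ell$ is $2dR$-Lipschitz for the maximum norm, and $\ell_+$ is affine on every cube on which $\ell$ has no zero. This gives the first of the bounds

$$|D_{jv}|\le c2^{-j}e_{jv},\qquad|\ell_+-S_J|\le c2^{-J}\sum_{v\in V_J}e_{Jv}B_{Jv}\quad\text{on }\mathcal S. \tag{9}$$

For the second, note that the weights $B_{Jv}(y)$ form a distribution with mean $y$, supported on $|v-y|_\infty\le2^{1-J}$. So $|\ell_+-S_J|(y)\le c2^{-J}$. The difference vanishes unless $\ell$ has a zero in this cube, and in that case $e_{Jv}=1$ whenever $B_{Jv}(y)>0$.

*The design.* There is $c_0\ge1$ such that for all $j$, $v$ and intervals $I$

$$Q(e_{jv}=1,\ T\in I)\le c_02^{-j}|I|. \tag{10}$$

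To see this, write $\ell(v)=v_d+\sum_{r<d}w_r(v_r-v_d)-Kv_0$, where $dv_d+\sum_{r<d}(v_r-v_d)+v_0=1$. If one of the slopes $v_r-v_d$, $v_0$ has modulus at least $\{2d(1+dR)\}^{-1}$, then (10) follows by integrating first in the corresponding variable. Otherwise $\ell(v)\ge1/(2d)$ on the support of $Q$, so $e_{jv}=0$ unless $2^j\le c$.

*The coefficients.* For an arbitrage-free model let $a_{jv}(T)=\int B_{jv}\,d\nu_T\ge0$. With TV denoting total variation on $[0,1]$, we claim that

$$\sum_{v\in V_j}a_{jv}(T)=1,\qquad\sum_{v\in V_j}\mathrm{TV}(a_{jv})\le c4^j. \tag{11}$$

The first identity is clear. For any choice of signs, $\varphi=\sum_v\pm B_{jv}$ has Hessian of norm at most $c4^j$, so $c4^j|y|^2-\varphi(y)$ is convex. For $T<T'$, Lemma 3.1 and a suitable choice of signs give

$$\sum_v|a_{jv}(T')-a_{jv}(T)|\le c4^j\int|y|^2\,d(\nu_{T'}-\nu_T).$$

Summing over a partition of $[0,1]$ and using $|y|\le1$ on $\mathcal S$ proves (11).

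The following lemma avoids the logarithm of a union bound. This way of using the Gaussian measure of an intersection of slabs is familiar from discrepancy theory (Gluskin, 1989; Rothvoss, 2017). Let $g$ be a standard Gaussian vector in $\mathbb R^m$ and put $\omega(x)=-\log\mathbb P(|g_1|\le x)$. Then $\omega(x)\le c\log(e/x)$ for $x\le1$, and $\omega(x)\le ce^{-x^2/2}$ for $x\ge1$.

**Lemma A.1** *Let $F\subset\mathbb R^m$ lie in the centered ball of radius $t$. Given finitely many vectors $\psi_\iota$ and numbers $x_\iota>0$, let $\mathcal K=\{y:|\langle y,\psi_\iota\rangle|\le x_\iota|\psi_\iota|\text{ for all }\iota\}$. Then*

$$\mathbb E\sup_{f\in F}|\langle g,f\rangle|\le\sup_{y\in\mathcal K,\,f\in F}|\langle y,f\rangle|+t\Big(2\sum_\iota\omega(x_\iota)\Big)^{1/2}.$$

*Proof.* By Šidák (1967), the Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. Hence $-\log\mathbb P(g\in\mathcal K)\le\sum_\iota\omega(x_\iota)$. By Talagrand (1996), the squared quadratic Wasserstein distance of a law from the standard Gaussian law is at most twice its relative entropy. Applied to the Gaussian law conditioned on $\mathcal K$, this gives $\mathbb E\,\mathrm{dist}(g,\mathcal K)^2\le2\sum_\iota\omega(x_\iota)$. Now write $g=y+(g-y)$, where $y$ is the point of $\mathcal K$ nearest to $g$. $\square$

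**Lemma A.2** *Let $m\ge16$ and $J=\lfloor0.3\log_2m\rfloor$. Let $z_1,\dots,z_m$ be points in the support of $Q$ with maturities $T_i<1$. Suppose that*

$$\#\{i:e_{jv}(z_i)=1,\ T_i\in I\}\le2c_0m2^{-j}|I| \tag{12}$$

*for all $j\le J$, $v\in V_j$ and dyadic $I$ with $|I|\ge4^{-J}$. Then for every $\delta\ge0$*

$$\mathbb E\sup\Big\{\Big|\sum_ig_if(z_i)\Big|:f\in\mathcal F,\ \sum_if(z_i)^2\le m\delta^2\Big\}\le c(m^{1/2}\delta^\alpha+m^\gamma).$$

*Proof.* Since $\mathcal F$ is bounded, we may assume $0<\delta\le c$.

*Step 1: discretization.* For $C'\in\mathcal C_d$ with coefficients $a_{jv}$, define the remainder $r$ by

$$C'/N(s)=\sum_{j\le J}\sum_{v\in V_j}a_{jv}([T]_{2J})D_{jv}+r.$$

For a dyadic $I$ of length $4^{-J}$, let $t_I$ be its left endpoint and $o_{jvI}$ the variation of $a_{jv}$ on $I$. By (5), (8) and (9), for $T\in I$,

$$|r|\le c\sum_{j\le J}\sum_v2^{-j}o_{jvI}e_{jv}+c2^{-J}\sum_v\big(a_{Jv}(t_I)+o_{JvI}\big)e_{Jv}.$$

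By (11), $\sum_{v,I}o_{jvI}\le c4^j$ and $\sum_{v,I}a_{Jv}(t_I)=4^J$. Together with (12) this yields

$$\sum_i|r(z_i)|\le c(J+1)m4^{-J}\le cm^{2/5}\log m. \tag{13}$$

*Step 2: expansion in maturity.* We telescope

$$a_{jv}([T]_{2J})=a_{jv}([T]_{2j})+\sum_{l=2j+1}^{2J}\big(a_{jv}([T]_l)-a_{jv}([T]_{l-1})\big)=\sum_{h=0}^{2J-2j}\ \sum_{|I|=2^{-2j-h}}b_{jvI}1_I(T).$$

For $h=0$ the coefficients are values of $a_{jv}$ at $4^j$ points. For fixed $h>0$ the nonzero coefficients are increments of $a_{jv}$ over disjoint intervals. Let $\psi_{jvI}=(D_{jv}(z_i)1_I(T_i))_{i\le m}$. For each pair $(j,h)$ there are at most $c2^{j(d+2)+h}$ such vectors, and (9), (11) and (12) give

$$\sum_{v,I}|b_{jvI}|\le c4^j,\qquad|\psi_{jvI}|\le cm^{1/2}2^{-5j/2-h/2}. \tag{14}$$

*Step 3: choice of slabs.* Define the real number $j_0$ by $2^{-j_0/2}=\delta^\alpha$, and put

$$\kappa=\kappa(j,h)=j-j_0+\frac{2h}{d+2},\qquad x(\kappa)=\min(2^\kappa,2^{\kappa/4}).$$

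We apply Lemma A.1 with $t=m^{1/2}\delta$. The slabs are given by the vectors $\psi_{jvI}$ with thresholds $x(\kappa)$, and by the $m$ coordinate vectors with threshold $2\sqrt{\log m}$. Observe that

$$2^{-(j+h)/2}=2^{-j_0/2}\,2^{-\kappa/2}\,2^{-hd/(2d+4)},\qquad2^{j(d+2)+h}=2^{j_0(d+2)}\,2^{\kappa(d+2)}\,2^{-h}.$$

For fixed $h$, $\kappa$ runs through part of a translate of $\mathbb Z$. The sums of $x(\kappa)2^{-\kappa/2}$ and of $2^{\kappa(d+2)}\omega(x(\kappa))$ over such a translate are uniformly bounded. Hence (13) and (14), applied to $C'$ and to $C$, show that for $y\in\mathcal K$ and $f\in\mathcal F$

$$\Big|\sum_iy_if(z_i)\Big|\le cm^{1/2}\sum_{j,h}x(\kappa)2^{-(j+h)/2}+cm^{2/5}(\log m)^{3/2}\le c(m^{1/2}\delta^\alpha+m^\gamma).$$

Moreover, $\sum_\iota\omega(x_\iota)\le c2^{j_0(d+2)}+c$. The last term in Lemma A.1 is therefore at most $cm^{1/2}\delta(\delta^{-(d+2)\alpha}+1)\le cm^{1/2}\delta^\alpha$. $\square$

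**Lemma A.3** *Let $\eta_i$ be independent Rademacher variables, independent of the data. For all $m\ge0$ and $\delta>0$,*

$$\Phi_m(\delta):=\mathbb E\sup_{f\in\mathcal F,\,\|f\|\le\delta}\Big|\sum_{i\le m}\eta_if(Z_i)\Big|\le c(m^{1/2}\delta^\alpha+m^\gamma).$$

*Proof.* The supremum is always at most $cm$, so let $m\ge16$. By (10), each count in (12) is binomial with mean at most $c_0m2^{-j}|I|$, and this bound is at least $m8^{-J}\ge m^{1/10}$. By Chernoff's inequality each condition fails with probability at most $\exp(-m^{1/10}/3)$. There are polynomially many conditions, so the event that one of them fails contributes at most $c$ to $\Phi=\Phi_m(\delta)$.

Put $\hat\delta^2=\sup_{\|f\|\le\delta}m^{-1}\sum_if(Z_i)^2$. Symmetrization and contraction give $\mathbb E\hat\delta^2\le\delta^2+c\Phi/m$. We apply Lemma A.2 conditionally on the design, with radius $\hat\delta$, and then use Jensen's inequality. This gives

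$$\Phi\le cm^{1/2}\delta^\alpha+cm^{(1-\alpha)/2}\Phi^{\alpha/2}+cm^\gamma.$$

Since $(1-\alpha)/(2-\alpha)=\gamma$, Young's inequality bounds the middle term by $\Phi/2+cm^\gamma$. $\square$

**Proof of Theorem 3.1.** Let $\xi_i=\sigma(Z_i)\varepsilon_i$ and $\hat f=\hat C-C$. From (4),

$$\sum_i\hat f(Z_i)^2\le2\sum_i\xi_i\hat f(Z_i)+1. \tag{15}$$

We treat the errors by the usual multiplier argument (van der Vaart and Wellner, 1996, section 2.9; Han and Wellner, 2019). Symmetrize, remove $\sigma(Z_i)$ by contraction, and write $|\varepsilon_i|=\int_0^\infty1\{|\varepsilon_i|>t\}dt$. Let $n_t=\#\{i:|\varepsilon_i|>t\}$ and $p_t=\mathbb P(|\varepsilon|>t)$. Since the errors are independent of the design, Lemma A.3 and Jensen's inequality give

$$\mathbb E\sup_{\|f\|\le\delta}\Big|\sum_i\xi_if(Z_i)\Big|\le c\int_0^\infty\mathbb E\Phi_{n_t}(\delta)\,dt\le c\int_0^\infty\big((np_t)^{1/2}\delta^\alpha+(np_t)^\gamma\big)dt\le c(n^{1/2}\delta^\alpha+n^\gamma).$$

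The integral converges because $p_t\le\min(1,ct^{-4})$ and $4\gamma>1$. Now let

$$U(\delta)=\frac1n+\sup_{\|f\|\le\delta}\Big|\|f\|^2-\frac1n\sum_if(Z_i)^2+\frac2n\sum_i\xi_if(Z_i)\Big|.$$

By (15), $\|\hat f\|\le\delta$ implies $\|\hat f\|^2\le U(\delta)$. Put $\delta_n=n^{-\rho_d}$, so that $n^{-1/2}=\delta_n^{2-\alpha}$ and $n^{\gamma-1}=\delta_n^2$. The multiplier bound, together with symmetrization and contraction for the squares, gives $\mathbb EU(\delta)\le c\delta_n^{2-\alpha}\delta^\alpha$ for $\delta\ge\delta_n$. By Markov's inequality,

$$\mathbb P\big(2^q\delta_n<\|\hat f\|\le2^{q+1}\delta_n\big)\le c2^{-q(2-\alpha)}\qquad(q=0,1,\dots).$$

Since $\alpha<1$, multiplying by $2^{q+1}\delta_n$ and summing yields $\mathbb E\|\hat f\|\le c\delta_n$. $\square$

**Proof of Theorem 3.2 and of the lower bound in Theorem 3.3.** We treat all $1\le k\le d$ together and write $\hat F(\zeta)=\int e^{i\zeta\cdot x}F(x)dx$.

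*Step 1: construction.* By (B) we can choose an open ball $\mathcal B$ centered at $x^\circ$, a neighborhood $W$ of $w^\circ$ among the normalized weights and an interval $I^\circ$ with two properties. The concentric ball $3\mathcal B$ lies in $(0,\infty)^d$, and the design density is bounded away from zero on $\{w\in W,\ K\in w\cdot\mathcal B,\ T\in I^\circ\}$.

Let $p^\circ$ be a bounded, compactly supported density on $[0,\infty)^d$ with mean $s$ and $p^\circ\ge2b>0$ on $3\mathcal B$. A mixture of two uniform laws on balls will do. Let $u\ge0$ be smooth, supported in $3\mathcal B$, equal to a positive constant on $2\mathcal B$, and such that $|\Delta u|\le b$.

Let $\psi^0\ne0$ be smooth, radial and supported in the unit ball, and put $\psi=\Delta^d\psi^0\neq0$. For large $\lambda$ choose points $x_v$, in number of order $\lambda^d$, such that the balls of radius $1/\lambda$ around them are disjoint and lie in $\mathcal B$. Put $\psi_v(x)=\psi(\lambda(x-x_v))$. Divide $I^\circ$ into $H$ equal intervals, where

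$$H=\lfloor\lambda^2\rfloor\quad(k=d),\qquad H=\big\lfloor\lambda^{2+(d-k)/2}(\log\lambda)^{-1/2}\big\rfloor\quad(k<d).$$

Fix a nonzero smooth function $\chi$ supported in $(0,1)$. Let $\chi_h$ be its copy on the $h$-th interval under an affine change of time. For $\theta=(\theta_{hv})$ with entries in $[-1,1]$ define

$$F_h=\sum_v\theta_{hv}\psi_v,\qquad U_T=Tu+a\lambda^{-2}\sum_h\chi_h(T)F_h,\qquad p_T=p^\circ+\Delta U_T. \tag{16}$$

If $a\|\chi\|_\infty\|\Delta\psi\|_\infty\le b$, each $p_T$ is a probability density with mean $s$. For a suitable $M_0$ it is bounded by $M_0$ and supported in $[0,M_0]^d$. Denote the resulting surface by $C_\theta$. We give the $\theta_{hv}$ independent priors with density $\cos^2(\pi t/2)$ on $[-1,1]$.

*Step 2: the constraint.* For an orthogonal matrix $O$ and $y\in\mathbb R^k$ let $P_OF(y)=\int_{\mathbb R^{d-k}}F(O(y,z))dz$, with $P_OF(y)=F(Oy)$ if $k=d$. Let $G(x)=\varphi(Ax)$ with $\varphi$ smooth and convex. Then $\Delta G\ge0$, and for some $O$ the function $\Delta G(O(y,z))$ depends only on $y$. Thus

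$$\frac d{dT}\int Gp_T=\int\Delta G\,\partial_TU_T=\int\Delta G(O(y,0))\,P_O\partial_TU_T(y)\,dy.$$

By mollification of $\varphi$, condition (3) holds if $P_O\partial_TU_T\ge0$ for all $O$ and $T$. Now $P_OF_h(y)$ vanishes unless the flat $\{O(y,z):z\in\mathbb R^{d-k}\}$ meets $\mathcal B$, and in that case $P_Ou(y)\ge1/c$. Also $|\chi_h'|\le cH$. So for any constant $c_1$, and $a$ small enough in terms of $c_1$, we have $C_\theta\in\mathcal C_k^{M_0}$ whenever

$$\max_h\sup_{O,y}|P_OF_h(y)|\le c_1\lambda^2/H. \tag{17}$$

For $k=d$ this holds for every $\theta$, with $c_1=\|\psi\|_\infty$. For $k<d$, a given flat meets at most $c\lambda^{d-k}$ of the small balls, and $|P_O\psi_v|\le c\lambda^{k-d}$. Hoeffding's inequality gives

$$\mathbb P\big(|P_OF_h(y)|>t\lambda^{(k-d)/2}\big)\le2e^{-t^2/c}.$$

The map $(O,y)\mapsto P_OF_h(y)$ is $c\lambda$-Lipschitz and vanishes for $|y|>c$. Take a union bound over $h$ and over a net of mesh $\lambda^{-d-1}$, with $t$ a large multiple of $\sqrt{\log\lambda}$. For a suitable $c_1$ this shows that (17) has prior probability at least $1-1/\lambda$. We now fix $c_1$ and then $a$.

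*Step 3: the Gram matrix.* We have $C_\theta=C_0+\sum\theta_{hv}G_{hv}$, where $G_{hv}=a\lambda^{-2}\chi_h(T)\mathcal L\psi_v(w,K)$ and

$$\mathcal LF(w,K)=\int(w\cdot x-K)_+\Delta F(x)dx=|w|\int_{w\cdot x=K}F.$$

The Fourier transform of $\mathcal LF$ in $K$ is $|w|^2\hat F(tw)$, and so

$$\int(\mathcal LF)^2dK=\frac{|w|^4}{2\pi}\int|\hat F(tw)|^2dt. \tag{18}$$

For $F=\psi_v$ this is a positive constant times $|w|^3\lambda^{1-2d}$. Moreover $\mathcal L\psi_v(w,\cdot)$ is supported in $w\cdot\mathcal B$. Hence $\|G_{hv}\|^2\ge\lambda^{-2d-3}/(cH)$.

For an upper bound, integrate (18) with $F=F_h$ over the bounded set of weights. Substitute $\zeta=tw$, for which $d\zeta=|t|^{d-1}dt\,dw_1\cdots dw_{d-1}$ and $|t|\ge|\zeta|/c$. Define $F_h^0$ like $F_h$, with $\psi^0$ in place of $\psi$. Then $|\hat F_h|=|\zeta/\lambda|^{2d}|\hat F^0_h|$. Splitting the integral at $|\zeta|=\lambda$ gives

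$$\iint(\mathcal LF_h)^2\le c\int|\hat F_h|^2|\zeta|^{1-d}d\zeta\le c\lambda^{1-d}\int\big((F_h^0)^2+F_h^2\big)\le c\lambda^{1-2d}\sum_v\theta_{hv}^2.$$

Put $\delta=\lambda^{-(d+3)/2}$. The Gram matrix $\Gamma$ of the $G_{hv}$ in $L^2(Q)$ therefore satisfies

$$\operatorname{tr}\Gamma\ge\delta^2/c,\qquad\|\Gamma\|_{\rm op}\le c\lambda^{-2d-3}/H. \tag{19}$$

In particular, the compact convex set $\{C_\theta\}$ has diameter at most $c\delta$.

*Step 4: the Bayes risk.* Choose $\lambda$ with $\lambda^{2d+3}H\asymp n$. The sample has Fisher information $n\Gamma/\sigma^2$, which has bounded operator norm by (19). The prior has Fisher information $\pi^2$ times the identity. The van Trees inequality (Gill and Levit, 1995) states that for every estimator $\hat\theta$ and unit vector $e$

$$\mathbb E\big(e\cdot(\hat\theta-\theta)\big)^2\ge\big(n\sigma^{-2}e^\top\Gamma e+\pi^2\big)^{-1}\ge1/c.$$

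Summing over the eigenvectors of $\Gamma$, weighted by their eigenvalues, gives $\mathbb E\|C_{\hat\theta}-C_\theta\|^2\ge\delta^2/c$. By the bound on the diameter, $\mathbb E\|C_{\hat\theta}-C_\theta\|\ge\delta/c$ for every $\hat\theta$ with values in the cube.

Projecting an arbitrary estimator onto $\{C_\theta\}$ does not increase its loss. For the projected estimator, the parameters that violate (17) contribute at most $c\delta/\lambda$ to the Bayes risk. Hence $\mathcal R_n(\mathcal C_k^M)\ge\delta/c$ for large $n$. Finally, $\lambda^{2d+5}\asymp n$ if $k=d$, and $\lambda^{(5d+10-k)/2}\asymp n\sqrt{\log n}$ if $k<d$. These give the stated bounds. $\square$

**Proof of the upper bound in Theorem 3.3.** Let $\lambda$ be a large integer and $\delta=\lambda^{-(d+3)/2}$. We first construct a $c\delta$-net $\mathcal N\subset\mathcal C_k^M$ with

$$\log\#\mathcal N\le c\lambda^{(3d+4-k)/2}\log\lambda. \tag{20}$$

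Choose $l_1$ with $2^{-l_1}\asymp\delta^2$. The surfaces are bounded and monotone in $T$, so replacing $T$ by $[T]_{l_1}$ changes them by at most $c\delta$ in norm. It is therefore enough to cover the models that are constant on dyadic intervals of length $2^{-l_1}$.

*Step 1: reduction to finite dimension.* We parametrize the weights by $(w_1,\dots,w_{d-1})\in[-R,R]^{d-1}$. Choose $L\ge\max(M,R)$ such that $|w\cdot x-K|\le L$ for these weights, $|K|\le R$ and $x\in[0,M]^d$. Put $\tau=\pi/L$. On $[-L,L]$ we have $t_+=t/2+\sum_{q\in\mathbb Z}c_qe^{i\tau qt}$, with $|c_q|\le cq^{-2}$ for $q\neq0$.

Let $\phi_T=p_T-p_T'$ be the difference of the SPDs of two surfaces $C$ and $C'$. It has zero mass and zero mean, so Parseval's identity in $K$ gives

$$\|C-C'\|^2\le c\int_0^1\sum_{q\ge1}q^{-4}\int|\hat\phi_T(\tau qw)|^2dw\,dT. \tag{21}$$

Write $w\cdot x=x_d+\sum_{r<d}w_r(x_r-x_d)$. Plancherel's identity in the variables $x_r-x_d$ and Parseval's identity in $x_d\in[-L,L]$ show that

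$$\sum_{q\ge1}q^{d-1}\int|\hat\phi_T(\tau qw)|^2dw\le c\int\phi_T^2\le c.$$

So the terms with $q>\lambda$ contribute at most $c\delta^2$ to (21).

For $q\le\lambda$ we have $|\tau qw\cdot x|\le\pi\lambda$. By Taylor expansion of the exponential, $w\mapsto\hat\phi_T(\tau qw)$ is uniformly within $c2^{-\lambda}$ of a polynomial of degree less than $20\lambda$. Let $\mathcal W$ be the product grid of $20\lambda$ Chebyshev nodes in each of the $d-1$ coordinates. Gauss–Chebyshev quadrature on $\mathcal W$ has equal weights and is exact for the squared modulus of this polynomial. Its weight function is bounded away from zero. Consequently

$$\|C-C'\|\le c\|u-u'\|_{L^2[0,1]}+c\delta,\qquad u(T)=\big((\#\mathcal W)^{-1/2}q^{-2}\hat p_T(\tau qw)\big)_{q\le\lambda,\,w\in\mathcal W}, \tag{22}$$

where $u'$ is defined in the same way from $p'$. We regard $u(T)$ as a vector in $\mathbb R^D$, with $D\le c\lambda^d$. It satisfies $|u(T)|\le c$.

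*Step 2: use of the constraint.* Split $\mathcal W$ into $(20\lambda)^{d-k}$ groups according to the value of $(w_k,\dots,w_{d-1})$. Each group has $(20\lambda)^{k-1}$ elements and lies in a $k$-dimensional linear subspace $E$, with orthogonal projection $\Pi_E$. For a standard Gaussian vector $g\in\mathbb R^D$ we have $\langle g,u(T)\rangle=\sum_E\int G_Ep_T$, where

$$G_E(x)=(\#\mathcal W)^{-1/2}\sum_{q\le\lambda}\ \sum_{w\text{ in the group}}q^{-2}\big(g_{qw}\cos(\tau qw\cdot x)+g_{qw}'\sin(\tau qw\cdot x)\big).$$

This function depends only on $\Pi_Ex$. Let $\Lambda_E(g)$ be the maximal norm of its Hessian on the centered ball of radius $M\sqrt d$. On the intersection of this ball with $E$, the functions $\Lambda_E|x|^2/2\pm G_E$ are convex. They extend to convex Lipschitz functions on $E$, as suprema of their tangent planes. Hence (3) gives, for $T<T'$,

$$|\langle g,u(T')-u(T)\rangle|\le\sum_E\Lambda_E(g)\big(m_E(T')-m_E(T)\big), \tag{23}$$

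where $m_E(T)=\frac12\int|\Pi_Ex|^2p_T$ is nondecreasing and bounded by $c$.

At a fixed point, each second derivative of $G_E$ is centered Gaussian with variance at most $c\lambda^{1+k-d}$. The third derivatives are bounded by $c\lambda$ times the sum of the moduli of the entries of $g$. The Gaussian maximal inequality on a net of polynomial size in $\lambda$ therefore shows that, for at most $2^{l_1}$ standard Gaussian vectors $g_I$,

$$\mathbb E\max_I\Lambda_E(g_I)\le c(\lambda^{1+k-d}\log\lambda)^{1/2}. \tag{24}$$

*Step 3: covering.* Choose $l_0\le l_1$ with $2^{l_0}\asymp\lambda^{(d+4-k)/2}$, and write

$$u(T)=u([T]_{l_0})+\sum_{l_0<l\le l_1}u_l(T),\qquad u_l(T)=u([T]_l)-u([T]_{l-1}).$$

The first term ranges over a ball of radius $c$ in dimension $2^{l_0}D$. Its $\delta$-entropy is thus at most $c2^{l_0}\lambda^d\log\lambda$.

Let $\mathbf g$ be a standard Gaussian vector in the subspace of $L^2([0,1];\mathbb R^D)$ of step functions with mesh $2^{-l_1}$. For dyadic $I$ of length $2^{-l}$, the vector $g_I=2^{l/2}\int_I\mathbf g$ is standard Gaussian. The nonzero values of $u_l$ are increments of $u$ over disjoint intervals. By (23) and (24),

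$$\mathbb E\sup_u|\langle\mathbf g,u_l\rangle|\le c2^{-l/2}\sum_E\mathbb E\max_I\Lambda_E(g_I)\le c2^{-l/2}(\lambda^{1+d-k}\log\lambda)^{1/2}.$$

Sudakov's inequality bounds the $\delta$-entropy of a set by $c\delta^{-2}$ times the square of its Gaussian width (Ledoux and Talagrand, 1991, Theorem 3.18). The functions $\sum_{l>l_0}u_l$ therefore have $\delta$-entropy at most $c2^{-l_0}\lambda^{2d+4-k}\log\lambda$. With our choice of $l_0$ both entropies are of the order stated in (20), and (22) gives the net.

*Step 4: estimation.* Let $\tilde C$ be the least squares estimator over $\mathcal N$. For $f\in\mathcal N-C$ put $\Xi(f)=\sum_i\{f(Z_i)^2-2\sigma\varepsilon_if(Z_i)\}$, so that $\tilde C-C$ minimizes $\Xi$. Since $f$ is uniformly bounded, for a small constant $\beta>0$,

$$\mathbb Ee^{-\beta\Xi(f)}=\big(\mathbb Ee^{-(\beta-2\beta^2\sigma^2)f(Z)^2}\big)^n\le e^{-\beta n\|f\|^2/2}.$$

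Jensen's inequality gives $\mathbb E\max_f\{n\|f\|^2/2-\Xi(f)\}\le\beta^{-1}\log\#\mathcal N$. Also $\mathbb E\min_f\Xi(f)\le n\min_f\|f\|^2\le cn\delta^2$. Hence

$$\mathbb E\|\tilde C-C\|^2\le c\big(\lambda^{-d-3}+n^{-1}\lambda^{(3d+4-k)/2}\log\lambda\big).$$

The choice $\lambda^{(5d+10-k)/2}\asymp n/\log n$ completes the proof. $\square$

**Proof of Theorem 4.1.** We use the dyadic blocks of the Rademacher–Menshov inequality. Let $L=1+\lfloor\log_2m\rfloor$ and consider the blocks $I=(j2^l,(j+1)2^l]\subset(0,m]$ with $0\le l<L$. By binary expansion, each $(0,t]$ is a disjoint union of such blocks, with at most one of each length.

For a path $x$ with $x_0=s$, let $x_I$ be its increment over $I$ and put $\|x\|_*^2=\sum_I|x_I|^2$. Orthogonality of martingale increments gives $\mathbb E\|X\|_*^2\le LV^2$. Moreover,

$$\sum_tA_{it}(x_t-s)=\sum_IA_{iI}x_I,$$

where $A_{iI}$ is the sum of the $A_{it}$ over those $t$ whose decomposition contains $I$. For each $l$ we have $\sum_{|I|=2^l}|A_{iI}|_F\le a_i$, and so $\sum_I|A_{iI}|_F^2\le La_i^2$.

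Fix real numbers $b_i$ and $\beta>0$. Let $g_i\in\mathbb R$ and $g_i'\in\mathbb R^{k_i}$ be independent and standard Gaussian. Consider the following Gaussian processes indexed by paths:

$$G(x)=\sum_ib_ig_iH_i(x)-\beta\|x\|_*^2,\qquad G'(x)=\sum_ib_i\Big\langle g_i',\sum_IA_{iI}x_I\Big\rangle-\beta\|x\|_*^2.$$

They have the same mean. Since the $\varphi_i$ are 1-Lipschitz, the increments of $G$ have variances no larger than those of $G'$. Under these two conditions the Sudakov–Fernique inequality (Vitale, 2000) gives $\mathbb E\sup G\le\mathbb E\sup G'$. Maximizing over each $x_I$ separately,

$$\mathbb E\sup G'\le\frac1{4\beta}\sum_I\mathbb E\Big|\sum_ib_iA_{iI}^\top g_i'\Big|^2\le\frac L{4\beta}\sum_ib_i^2a_i^2.$$

If $(C_i')$ are the prices under a law in $\mathcal M$, integrating $G$ against this law gives $\sum_ib_ig_iC_i'\le\sup G+\beta LV^2$. Optimizing $\beta$, we obtain

$$\mathbb E\sup_{\mathcal M}\sum_ib_ig_iC_i'\le LV\Big(\sum_ib_i^2a_i^2\Big)^{1/2}.$$

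Now symmetrize, pass to Gaussian multipliers, and apply this bound conditionally with $b_i=|\xi_i|$. This yields $\mathbb E\sup_{\mathcal M}\sum_i\xi_i(C_i'-C_i)\le\sqrt{2\pi}\,LV\sigma a\sqrt n$. The analogue of (15) and $2\sqrt{2\pi}<6$ give (7). $\square$

**Proof of Corollary 4.1.** There are $m\le n$ quoted maturities. By Lemma 3.1 and Strassen's theorem, the corresponding $\nu_T$ are the marginals of a martingale in $\mathcal S$ started at $s/N(s)$. After appending the coordinate $y_0$, it takes values in the probability simplex of $\mathbb R^{d+1}$, so its variance is at most one. Let $\mathcal M$ be the set of laws obtained in this way from $\mathcal C_d$. By (5), the $i$-th price is the expectation of a payoff (6) with $a_i=N(s)(|w_i|^2+K_i^2)^{1/2}$. Theorem 4.1 with $V=1$ gives the claim. $\square$
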